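\documentclass{article}
\usepackage{amsmath,amssymb,latexsym}
\usepackage[english]{babel}
\usepackage{geometry}

\newtheorem{thm}{Theorem}[subsection]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{expl}[thm]{Example}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\PS}{\mathcal{P}}
\DeclareMathOperator*{\bigboxplus}{\raisebox{-0.5ex}{\LARGE $\boxplus$}}
\DeclareMathOperator*{\Ls}{Ls}
\DeclareMathOperator*{\Linf}{Li}
\DeclareMathOperator*{\Lim}{Lim}

\begin{document}

\title{On the Algebraic Form of $\mathbb B$-Polytopes:\\ a Short Proof by Gaussian Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In \cite{bh}, Briec and Horvath attached to each finite subset of $\Real^n$ a limit of generalized convex hulls, now called a $\mathbb B$-polytope. Briec \cite{b25} recently described these sets by means of an idempotent and non-associative sum. His argument rests on a decomposition into orthants, a classification of extreme points and a theory of limit determinants. In this paper, we obtain the same description from one lemma on linear spans, proved by Gaussian elimination. The proof is self-contained. It also shows that the hulls converge, and that the number of summands can be bounded in terms of the number of points alone. We conclude with a remark on the normalization of the weights, which needs a convention not stated in \cite{b25}.
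\end{abstract}

{\bf AMS:} 52A01, 15A80

{\bf Keywords:} $\mathbb B$-convexity, Painlev\'e-Kuratowski limit, non-associative sum, elimination.

\section{Introduction}

$\mathbb B$-convexity goes back to Briec and Horvath \cite{bh}. Following Ben-Tal \cite{ben}, they deformed the convex hull of a finite set $A$ by the map $\lambda\mapsto\lambda^{2p+1}$ and considered the upper limit $Co^\infty(A)$ as $p\to\infty$. In the nonnegative orthant, this limit is the Max-Times convex hull. In the whole space, terms of opposite signs may cancel. To account for this, Briec \cite{b15} replaced the maximum with a non-associative sum $\boxplus$ and computed $Co^\infty(A)$ for two points. The convergence of the hulls for every finite $A$ was obtained in \cite{b19}, and limit determinants were developed in \cite{b20}.

The main result of \cite{b25}, Proposition 3.3.2 there, states that for $A=\{x^{(1)},\dots,x^{(m)}\}\subset\Real^n$,
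\begin{equation}\label{main}
Co^\infty(A)=\Big\{\bigboxplus_{j,k}t_{j,k}x^{(j)}\;:\;\bigboxplus_{k}t_{j,k}\geq0\text{ for all }j,\ \ \max_{j,k}t_{j,k}=1\Big\},
\end{equation}
where each $x^{(j)}$ carries a finite list of real weights $t_{j,1},\dots,t_{j,n_j}$. One convention has to be added: opposite weights in the same list are cancelled before the maximum is taken. Without it, the list $(1,-1)$ would place the origin in every $\mathbb B$-polytope. With it, the last condition amounts to $\bigboxplus_{j,k}t_{j,k}=1$, which is the form used in \cite{b25} at the start of Section 3 and in Example 3.4.1. We prove \eqref{main} in both forms.

The difficult inclusion is from left to right. A point of $Co^\infty(A)$ comes with coefficients that depend on $p$ in an arbitrary way, whereas the weights $t_{j,k}$ must be fixed. In \cite{b25}, the hull of order $p$ is cut along the orthants, and the extreme points of each piece are classified. These points are computed by Cramer's rule and followed to the limit using \cite{b19,b20}. A convergence theorem for moving polytopes from \cite{b15} is then applied in each orthant, and a regrouping lemma merges the resulting nested sums. We know of no other proof in the literature.

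None of these steps is needed here. We prove the corresponding statement for \emph{linear spans}, where one can eliminate the generators one at a time. Formula \eqref{main} follows by applying it to the vectors $(x^{(j)},e_j,1)$, whose extra coordinates record the two conditions on the weights.

Several ingredients have antecedents. The map $v$ used below is a multiplicative form of the signed valuation of tropical geometry. The relation between limit sets and images under a valuation is studied in great generality by Alessandrini \cite{ale}; see also \cite{dy} for polytopes, \cite{jsy} for the signed setting, and \cite[Appendix B]{lv} for a comparison with $\mathbb B$-convexity. Our lemma is an elementary linear instance of this principle, in which the lifts are finite sums with integer coefficients. Its pivot is chosen by a minimum ratio rule, as in the usual proofs of Carath\'eodory's theorem and of Rockafellar's conformal decomposition \cite{roc}. Its way of breaking ties corresponds to composition in oriented matroids and to the left sum of Loho and Skomra \cite[Definition 2.11]{ls}. No result of these works is used. For the easy inclusion we keep the argument of \cite{b25}.

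The remainder is arranged as follows. Section 2 recalls the definitions and expresses $\boxplus$ through sums of odd powers. Section 3 proves the elimination lemma, derives the inclusion and its converse, and ends with an example and some consequences.

\section{Limit Convexity and the Non-Associative Sum}

\subsection{Generalized Convex Hulls and their Limits}

We write $[m]=\{1,\dots,m\}$ and denote by $e_1,\dots,e_m$ the canonical basis of $\Real^m$. The letter $q=2p+1$ always stands for an odd positive integer, so that every real number has a unique real $q$-th root. Powers and roots of vectors are taken coordinatewise. For a nonempty finite set $A=\{x^{(1)},\dots,x^{(m)}\}\subset\Real^n$, the hull of order $p$ is
\begin{equation}\label{cop}
Co^p(A)=\Big\{\Big(\sum_{j\in[m]}\lambda_j\,(x^{(j)})^q\Big)^{1/q}\;:\;\lambda_j\geq0,\ \sum_{j\in[m]}\lambda_j=1\Big\}.
\end{equation}
Consider all the sequences whose $p$-th term lies in $Co^p(A)$. Their limits form the lower limit $\Linf_{p\to\infty}Co^p(A)$, and their cluster points form the upper limit $\Ls_{p\to\infty}Co^p(A)$. When these sets coincide, they are denoted $\Lim_{p\to\infty}Co^p(A)$. The {\bf $\mathbb B$-polytope} generated by $A$ is
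$$Co^\infty(A)=\Ls_{p\to\infty}Co^p(A).$$
A set $C$ is {\bf $\mathbb B$-convex} if it contains $Co^\infty(A)$ for each of its nonempty finite subsets $A$.

\subsection{The Operation $\boxplus$ and Power Sums}

A finite list of real numbers is {\bf reduced} if it contains no two opposite nonzero entries. Any list $t_1,\dots,t_L$ can be reduced by replacing such pairs with zeros, one pair at a time. The entries of largest modulus then have a common value, which is by definition $\bigboxplus_{k\in[L]}t_k$ (see \cite{b15}). For instance, $3\boxplus(-3)\boxplus(-2)\boxplus1=-2$. On vectors, $\boxplus$ acts coordinatewise.

Let $a$ be a real function on an infinite set $Q$ of odd positive integers. We put
$$v(a)=\lim_{q\to\infty,\;q\in Q}a(q)^{1/q}$$
whenever this limit exists in $\Real$, and we apply $v$ to vector functions coordinatewise. Shrinking $Q$, that is, passing to an infinite subset, does not alter $v(a)$. The map $v$ respects products, and also quotients $a/b$ with $v(b)\neq0$. Moreover $v(a)=1$ if $a$ has a finite positive limit. It follows that
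\begin{equation}\label{dom}
|v(a)|<|v(b)|\quad\Longrightarrow\quad v(b\pm a)=v(b),
\end{equation}
since in this case $a/b\to0$ and $b\pm a=(1\pm a/b)\,b$ for large $q$.

A {\bf power sum} of length at most $L$ is a function $f(q)=t_1^q+\dots+t_L^q$ of the odd integer $q$, where the $t_k$ are real constants. Power sums form a ring $\PS$, because $s^qt^q=(st)^q$ and $-t^q=(-t)^q$. The next observation is known \cite{b15,b20}.

\begin{lem}\label{ps}
Let $f(q)=\sum_{k\in[L]}t_k^q$ and $\tau=\bigboxplus_{k\in[L]}t_k$. If $\tau=0$, then $f$ vanishes identically. Otherwise, $f(q)/\tau^q$ tends to an integer between $1$ and $L$. In both cases $v(f)=\tau$.
\end{lem}
{\bf Proof:} Reducing the list does not change $f$. Afterwards, each entry either equals $\tau$ or has modulus less than $|\tau|$. If $\tau=0$, all the entries are zero. If not, $f(q)/\tau^q$ tends to the number of entries equal to $\tau$. $\Box$

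\subsection{Systems of Weights}

A {\bf system of weights} for $A$ consists of $m$ nonempty lists of real numbers $(t_{j,k})_{k\in[n_j]}$, $j\in[m]$. It is reduced if each list is reduced. Setting $f_j(q)=\sum_kt_{j,k}^q$, we obtain from Lemma \ref{ps}:
\begin{equation}\label{dict}
\bigboxplus_{j,k}t_{j,k}x^{(j)}=v\Big(\sum_jf_j\,(x^{(j)})^q\Big),\qquad
\bigboxplus_kt_{j,k}=v(f_j),\qquad
\bigboxplus_{j,k}t_{j,k}=v\Big(\sum_jf_j\Big).
\end{equation}
Let $Co^\boxplus[A]$ be the set of all the points $\bigboxplus_{j,k}t_{j,k}x^{(j)}$ whose weights satisfy
\begin{equation}\label{adm}
\bigboxplus_kt_{j,k}\geq0\ \text{ for all }j\in[m]\qquad\text{and}\qquad\bigboxplus_{j,k}t_{j,k}=1.
\end{equation}

\begin{lem}\label{norm}
$Co^\boxplus[A]$ is the right-hand side of \eqref{main}, taken over reduced systems.
\end{lem}
{\bf Proof:} Reducing the lists changes no $f_j$, hence none of the quantities in \eqref{dict}. Suppose that $v(f_j)\geq0$ for all $j$. For large $q$ we have $f_j\geq0$ by Lemma \ref{ps}, so that $\max_jf_j\leq\sum_jf_j\leq m\max_jf_j$. Taking $q$-th roots gives
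\begin{equation}\label{max}
\bigboxplus_{j,k}t_{j,k}=\max_jv(f_j).
\end{equation}
If the $j$-th list is reduced, $v(f_j)$ is a nonnegative entry of largest modulus, so it equals $\max_kt_{j,k}$. The two normalizations therefore agree on reduced systems. $\Box$

\section{Algebraic Description of the Limit Polytopes}

The idea is the following. Given a vector $z$ in the span of $m$ generators, we subtract a multiple of the last generator so as to make one coordinate vanish. The remainder then lies in a span of $m-1$ vectors, and induction applies. If we take the multiple of smallest modulus, no coordinate of the remainder has a sign opposite to that of $z$. Hence, when the two parts are added back, any tie between them can be settled in favor of the remainder.

\subsection{Elimination in a Linear Span}

\begin{lem}\label{elim}
Let $g^{(1)},\dots,g^{(m)}\in\PS^d$ have entries of length at most $L$. Let $\lambda_1,\dots,\lambda_m$ be arbitrary real functions on an infinite set $Q$ of odd positive integers, and put $z=\sum_j\lambda_jg^{(j)}$. If $y=v(z)$ exists, then there are $f_1,\dots,f_m\in\PS$ such that
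$$v\Big(\sum_{j\in[m]}f_jg^{(j)}\Big)=y.$$
Their lengths can be bounded in terms of $m$ and $L$ only.
\end{lem}
{\bf Proof:} We use induction on $m$. For $m=0$, both sums are zero. Let $m\geq1$ and $g=g^{(m)}$. If $g=0$, we take $f_m=0$ and apply the induction hypothesis. Assume that $g\neq0$.

\smallskip
$(i)$ {\it Choice of the pivot.} By Lemma \ref{ps}, each nonzero entry $g_i$ has $v(g_i)\neq0$. After shrinking $Q$, these entries vanish nowhere on $Q$, and among them the smallest ratio $|z_i(q)/g_i(q)|$ is attained at the same index $\ell$ for all $q\in Q$. Put
$$c=z_\ell/g_\ell,\qquad r=v(c)=y_\ell/v(g_\ell),\qquad z'=z-cg.$$
For every $i\in[d]$ we have $|cg_i|\leq|z_i|$, so $z'_i$ lies between $0$ and $2z_i$. In particular $(z')^{1/q}$ is bounded, and after shrinking $Q$ again, $y'=v(z')$ exists. Setting $u=r^qg\in\PS^d$, we get for every $i$:
\begin{equation}\label{between}
y'_i\text{ lies between }0\text{ and }y_i,\qquad v(u_i)=v(cg_i),\qquad|v(u_i)|\leq|y_i|.
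\end{equation}

$(ii)$ {\it Elimination.} We have
$$z'=\sum_{j<m}\frac{\lambda_j}{g_\ell}\,\tilde g^{(j)},\qquad\text{where}\quad\tilde g^{(j)}=g_\ell\,g^{(j)}-g^{(j)}_\ell\,g\in\PS^d.$$
By induction, there is a vector $h'=\sum_{j<m}f'_j\,\tilde g^{(j)}$ with $f'_j\in\PS$ and $v(h')=y'$.

\smallskip
$(iii)$ {\it Recombination.} We claim that
$$h=(L+1)\,h'+u$$
satisfies $v(h_i)=y_i$ for every $i$. There are three cases.
\begin{itemize}
\item If $y'_i\neq y_i$, then $|y'_i|<|y_i|$ by \eqref{between}. Rule \eqref{dom} gives first $v(u_i)=v(z_i-z'_i)=y_i$, and then $v(h_i)=v(u_i)=y_i$.
\item If $y'_i=y_i=0$, then $h'_i=u_i=0$ by \eqref{between} and Lemma \ref{ps}.
\item If $y'_i=y_i\neq0$, then by \eqref{between} and Lemma \ref{ps}, $h'_i/y_i^q$ has a finite limit which is at least $1$, and $u_i/y_i^q$ has a limit in $[-L,L]$. Hence $h_i/y_i^q$ has a finite positive limit, and $v(h_i)=y_i$.
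\end{itemize}
Finally, $h=\sum_jf_jg^{(j)}$ with $f_j=(L+1)g_\ell f'_j$ for $j<m$ and $f_m=r^q-(L+1)\sum_{j<m}g^{(j)}_\ell f'_j$. The entries of the $\tilde g^{(j)}$ have length at most $2L^2$, so the bound on the lengths follows by induction too. $\Box$

\subsection{The Inclusion Property}

\begin{prop}\label{incl}
For every $A=\{x^{(1)},\dots,x^{(m)}\}\subset\Real^n$, we have $Co^\infty(A)\subset Co^\boxplus[A]$. Moreover, it suffices to use lists of a fixed length $N_m$ which depends only on $m$.
\end{prop}
{\bf Proof:} Let $x\in Co^\infty(A)$. By \eqref{cop}, there are functions $\lambda_j\geq0$ on some infinite set $Q$ such that $\sum_j\lambda_j=1$ and $x=v\big(\sum_j\lambda_j(x^{(j)})^q\big)$. After shrinking $Q$, the limit $s=v(\lambda)\in[0,1]^m$ exists. The vectors
$$g^{(j)}=\big((x^{(j)})^q,\,e_j,\,1\big)\in\PS^{n+m+1}$$
have entries of length at most $1$, and $v\big(\sum_j\lambda_jg^{(j)}\big)=(x,s,1)$. Lemma \ref{elim} provides power sums $f_j(q)=\sum_kt_{j,k}^q$, of lengths at most some $N_m$, with $v\big(\sum_jf_jg^{(j)}\big)=(x,s,1)$. By \eqref{dict}, the three blocks of this equality read
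$$\bigboxplus_{j,k}t_{j,k}x^{(j)}=x,\qquad\bigboxplus_kt_{j,k}=s_j\geq0,\qquad\bigboxplus_{j,k}t_{j,k}=1.$$
Shorter lists can be completed with zeros. $\Box$

\subsection{The Converse Inclusion and the Formula for a Polytope}

The converse is proved as in \cite[Proposition 3.3.1]{b25}.

\begin{prop}\label{conv}
For every $A=\{x^{(1)},\dots,x^{(m)}\}\subset\Real^n$, we have $Co^\boxplus[A]\subset\Linf_{p\to\infty}Co^p(A)$.
\end{prop}
{\bf Proof:} Let $x=\bigboxplus_{j,k}t_{j,k}x^{(j)}$, with weights satisfying \eqref{adm}. Put $f_j(q)=\sum_kt_{j,k}^q$ and $F=\sum_jf_j$. Then $v(F)=1$, and by Lemma \ref{ps} we have $f_j(q)\geq0$ and $F(q)>0$ for all large $q$. For these $q$, the point
$$\Big(\sum_j\frac{f_j(q)}{F(q)}\,(x^{(j)})^q\Big)^{1/q}$$
belongs to $Co^p(A)$. By \eqref{dict}, it tends to $x/v(F)=x$. $\Box$\\

We can now state the main result.

\begin{thm}\label{final}
For every nonempty finite set $A=\{x^{(1)},\dots,x^{(m)}\}\subset\Real^n$,
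$$Co^\infty(A)=\Lim_{p\to\infty}Co^p(A)=Co^\boxplus[A]=\Big\{\bigboxplus_{j,k}t_{j,k}x^{(j)}:\bigboxplus_kt_{j,k}\geq0\text{ for all }j,\ \max_{j,k}t_{j,k}=1\Big\},$$
where the last set is taken over all reduced systems of weights. One may impose $n_1=\dots=n_m=N_m$, with $N_m$ depending only on $m$.
\end{thm}
{\bf Proof:} Propositions \ref{incl} and \ref{conv} give
$$\Ls_{p\to\infty}Co^p(A)\subset Co^\boxplus[A]\subset\Linf_{p\to\infty}Co^p(A),$$
and a lower limit is always contained in the upper limit. The last equality is Lemma \ref{norm}. The last assertion follows from Proposition \ref{incl}, since reducing a list preserves its length. $\Box$

\subsection{An Example and some Consequences}

\begin{expl}{\rm Let $x^{(1)}=(1,1)$, $x^{(2)}=(-1,2)$ and $0<\theta\leq1$. Put $\delta=\theta^q/4$, $\lambda_1=(1+\delta)/2$ and $\lambda_2=(1-\delta)/2$. In the proof of Proposition \ref{incl}, we have
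$$g^{(1)}=(1,1,1,0,1),\qquad g^{(2)}=(-1,2^q,0,1,1),\qquad z=(\delta,\ \lambda_1+2^q\lambda_2,\ \lambda_1,\ \lambda_2,\ 1).$$
Thus $x=(\theta,2)$, whereas $v(\lambda)=(1,1)$ carries no trace of $\theta$. The pivot is $\ell=1$, with $c=-\delta$, $r=-\theta$ and $z'=\lambda_1(g^{(1)}+g^{(2)})$. Hence $h'=g^{(1)}+g^{(2)}$ and $h=2h'+(-\theta)^qg^{(2)}$, which yields
$$(\theta,2)=x^{(1)}\boxplus x^{(1)}\boxplus x^{(2)}\boxplus x^{(2)}\boxplus(-\theta)x^{(2)}.$$
The factor $L+1=2$ cannot be omitted: for $\theta=1$, the vector $h'+u$ would give the point $(1,1)$.}
\end{expl}

Theorem \ref{final} yields at once the multiary definition of \cite{b25}: a set $C$ is $\mathbb B$-convex if and only if it contains $\bigboxplus_{j,k}t_{j,k}x^{(j)}$ for every nonempty finite subset $\{x^{(1)},\dots,x^{(m)}\}$ of $C$ and every system satisfying \eqref{adm}. Moreover, all the sets $Co^p(A)$ lie in one compact cube, where Painlev\'e-Kuratowski and Hausdorff-Pompeiu convergence of nonempty closed sets agree. We therefore recover the convergence theorem of \cite{b19} as well.

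\begin{rem}{\rm If lists that are not reduced are allowed in \eqref{main}, its right-hand side becomes exactly
$$\{\sigma x:\sigma\in[0,1],\ x\in Co^\infty(A)\}.$$
Indeed, for such a system, $\sigma=\bigboxplus_{j,k}t_{j,k}$ lies in $[0,1]$ by \eqref{max}. If $\sigma=0$, every $f_j$ vanishes and the point represented is $0$. If $\sigma>0$, the weights $t_{j,k}/\sigma$ satisfy \eqref{adm}. Conversely, to represent $\sigma x$, multiply a reduced system for $x$ by $\sigma$ and append the pair $1,-1$ to one list. For $A=\{1\}\subset\Real$, this set is $[0,1]$, while $Co^\infty(A)=\{1\}$. The convention adopted in the Introduction therefore cannot be dropped.}
\end{rem}

\end{document}
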